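# Singular Coexistence and Payoff Robustness in Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible equilibria of higher-order Lotka–Volterra systems with singular Jacobian, and ask whether the associated totally mixed Nash equilibria of symmetric $d$-player games can be payoff-robust. These Nash equilibria are never isolated. We show that equilibria of multiplicity two are never robust. We then prove that, for systems with at most three-way interactions, every equilibrium of multiplicity three is robust when $d\ge6$, and none is when $d=3$. Finally, for every $d\ge3$ and every sufficiently large multiplicity, we construct a robust example, which is asymptotically stable if the multiplicity is odd. Thus a nonsingular Jacobian is necessary for payoff robustness only for two players.

## 1 Introduction

A coexistence state of a Lotka–Volterra system can be read as a totally mixed equilibrium of a symmetric game. The game admits more perturbations than the ecology does, because payoffs can be changed differently for different players. This paper asks whether a degenerate coexistence state can survive all of them.

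Çelik, Isoldi, Portakal and Zucal [1] associate a symmetric $d$-player game with each Lotka–Volterra system of order $d$. They prove that a feasible equilibrium with nonsingular Jacobian gives a *payoff-robust* Nash equilibrium: every nearby game has a nearby equilibrium [1, Theorem 4.14]. We ask whether nonsingularity is necessary.

Earlier work suggests that it should be. The notion goes back to the essential equilibria of Wu and Jiang [10]. For two players, a totally mixed essential equilibrium is regular [5]. In general, robustness is usually deduced from a nonzero index [9]. Pahl [7] computes this index algebraically for isolated totally mixed equilibria, and shows that it decides robustness when the Nash system has corank at most one. A singular coexistence state, however, always lies on a segment of Nash equilibria (Proposition 2.1). By O'Neill's theorem [6], no single point of a continuum of fixed points survives all continuous perturbations. Govindan, Laraki and Pahl [3] prove an analogue for games when strategies may be duplicated. Hauk and Hurkens [4] found a robust *component* of index zero, but we know of no earlier totally mixed equilibrium *point* that is robust without being isolated.

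Our first contribution is a criterion for such points (Proposition 2.6). Payoff perturbations are small together with their derivatives. This limits how much they can change the degree on a sphere crossed by finitely many lines of equilibria, so a large contribution from the rest of the sphere cannot be cancelled.

Our second contribution concerns the two simplest singularities. A double equilibrium is never robust (Theorem 3.1). A triple equilibrium of a system with at most three-way interactions is always robust for $d\ge6$ (Theorem 3.3), and never for $d=3$ (Theorem 3.5).

The last part treats every $d\ge3$. We construct robust equilibria of every sufficiently large multiplicity, using a number of species that depends on $d$ and on the multiplicity (Theorem 4.3). For odd multiplicity they are asymptotically stable. For even multiplicity, a small symmetric perturbation destroys the coexistence state, and asymmetric Nash equilibria take its place.

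Section 2 sets up the problem and proves the criterion. Section 3 treats double and triple equilibria, and Section 4 contains the general construction.

## 2 Coexistence States as Nash Equilibria

A Lotka–Volterra system of order $d$ is a system $\dot x=\operatorname{diag}(x)G(x)$, where $G_1,\dots,G_n$ are real polynomials of degree at most $d-1$. Following [1, Section 4], it determines a symmetric $d$-player game $X_d$ with $n+1$ strategies. When all co-players use the mixed strategy $y$, strategy $n+1$ earns $0$ and strategy $i\le n$ earns
$$F_i=y_{n+1}^{d-1}\,G_i(y_1/y_{n+1},\dots,y_n/y_{n+1}).$$
The system has *at most three-way interactions* if $\deg G\le2$. In that case it defines a game $X_d$ for every $d\ge3$.

A feasible equilibrium is a zero $x_\star>0$ of $G$. It gives the totally mixed Nash equilibrium $(y_\star,\dots,y_\star)$, where $y_\star$ is proportional to $(x_\star,1)$. We call $x_\star$ *robust in $X_d$* if, for each neighborhood of this profile, all games sufficiently close to $X_d$ have a Nash equilibrium in that neighborhood. These games need not be symmetric.

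The *multiplicity* $\mu$ of $x_\star$ is the dimension of the local algebra of $G$ at $x_\star$. The Jacobian $J(x_\star)$ is nonsingular exactly when $\mu=1$. If $\mu\in\{2,3\}$, it has corank one, since higher corank forces $\mu\ge4$.

Let $z$ be linear coordinates for $y-y_\star$. The payoff differences $N_h$ of player $h$ are the polarization of $F$. That is, $N_h$ is symmetric and affine in each $z^{(j)}$ with $j\ne h$, and it equals $F$ when these arguments agree. Totally mixed equilibria are the zeros of $N=(N_1,\dots,N_d)$. Adding a small constant vector to any $N_h$ is a small payoff perturbation. The matrices $DF(0)$ and $J(x_\star)$ have equal rank.

**Proposition 2.1.** *If $J(x_\star)$ is singular, then $(y_\star,\dots,y_\star)$ is not an isolated Nash equilibrium. If moreover $d=2$, then $x_\star$ is not robust.*

**Proof.** Let $\xi\ne0$ satisfy $DF(0)\xi=0$, and move player $h$ alone to $t\xi$. Then $N_h=F(0)=0$, and $N_j=tDF(0)\xi/(d-1)=0$ for $j\ne h$. If $d=2$, then $N_1=DF(0)z^{(2)}$. Adding a vector outside the range of $DF(0)$ leaves no totally mixed equilibrium. ∎

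**Problem 2.2.** For $d\ge3$, can a feasible equilibrium with singular Jacobian be robust?

Asymptotic stability does not suffice.

**Example 2.3.** The state $x_\star=1$ of $\dot x=-x(x-1)^3$ is asymptotically stable. In $X_4$, with $z=y_1-y_2$, we have $N_h=-\prod_{j\ne h}z^{(j)}$. For $\varepsilon\ne0$, the equations $N_1=0$ and $N_2=N_3=N_4=\varepsilon$ have no solution. Hence $x_\star$ is not robust.

### 2.1 Reduction to One Variable per Player

From now on, $d\ge3$ and $J(x_\star)$ has corank one. Linear changes of the variables and of the equations commute with polarization. We may therefore write $z=(u,s)\in\mathbb R\times\mathbb R^{n-1}$ and $F=(F^0,F^1)$, with
$$F^0=\alpha u^2+\beta u^3+u\,\ell(s)+\cdots,\qquad F^1=-s+u^2q+\cdots. \tag{1}$$
Here $\ell$ is linear and $q\in\mathbb R^{n-1}$. If $u$ has weight one and $s$ has weight two, the omitted terms have weight at least four in $F^0$ and at least three in $F^1$. Solve $F^1=0$ for $s=s_0(u)$ and put $f(u)=F^0(u,s_0(u))$. Then $\mu$ is the order of $f$ at $0$.

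Let $\mathbf u=(u_1,\dots,u_d)$ and $\mathbf s$ list the coordinates of all players. The polarization of a coordinate is given by the invertible map
$$(Ta)_h=\frac1{d-1}\sum_{j\ne h}a_j,\qquad a\in\mathbb R^d.$$
By the implicit function theorem, the equations $N^1=0$ determine $\mathbf s=\mathbf s(\mathbf u)$. Nearby Nash equilibria correspond to the zeros of
$$H(\mathbf u)=N^0(\mathbf u,\mathbf s(\mathbf u))\in\mathbb R^d.$$
This map is analytic and *equivariant*, meaning that it commutes with permutations of the players. For a perturbed game, the same construction gives a map that converges to $H$, with all derivatives on a fixed ball, as the perturbation tends to zero.

At $\mathbf u=\sigma\mathbf 1+\tau e_h$, substitution shows that $\mathbf s=s_0(\sigma)\mathbf 1+\tau s_0'(\sigma)e_h$. Hence
$$H_h=f(\sigma),\qquad H_j=f(\sigma)+\frac{\tau f'(\sigma)}{d-1}\quad(j\ne h). \tag{2}$$
In particular, $H$ vanishes on the coordinate axes.

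For $a,b\in\mathbb R^d$, write $ab$ for the coordinatewise product and $\bar a$ for the mean. Put $a'=a-\bar a\mathbf 1$ and $\langle a,b\rangle=\overline{a'b'}$. Define
$$a\circ b=ab-\gamma\langle a,b\rangle\mathbf 1,\qquad \gamma=\frac{d^2}{4(d-1)},\qquad Ka=\bar a\mathbf 1-\frac2{d-2}a'.$$
The product $\circ$ is commutative with unit $\mathbf 1$. Checking on $\mathbf 1$ and on vectors of mean zero gives
$$a\circ(b\circ c)-(a\circ b)\circ c=\gamma\big(\langle a,b\rangle c'-\langle b,c\rangle a'\big). \tag{3}$$

**Lemma 2.4.** *Let $B(a,b)_h$ be the average of $a_ib_j$ over distinct $i,j\ne h$, so that $B$ is the polarization of a product of two coordinates. Then $KT^{-1}B(a,b)=Ka\circ Kb$.*

**Proof.** For $a=\mathbf 1$, this follows from $B(\mathbf 1,b)=Tb$. If $\bar a=\bar b=0$, then
$$B(a,b)=-\frac{\langle a,b\rangle}{d-1}\mathbf 1+\frac{2(ab)'}{(d-1)(d-2)}.$$
The map $KT^{-1}$ fixes $\mathbf 1$ and multiplies vectors of mean zero by $2(d-1)/(d-2)$. The claim follows from $\gamma-1=(d-2)^2/(4(d-1))$. ∎

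Put $v=K\mathbf u$, and call $R(v)=KT^{-1}H(\mathbf u)$ the *reduced map*. Let $v^{\circ0}=\mathbf 1$ and $v^{\circ(j+1)}=v\circ v^{\circ j}$. If $\alpha=0$, then (1) and Lemma 2.4 give
$$R(v)=\ell(q)\,v^{\circ3}+\beta\,C(v)+O(|v|^4), \tag{4}$$
where $C$ is a cubic map depending only on $d$. In the coordinates $v$, the axes are spanned by the vectors $\epsilon_h=\mathbf 1-2e_h$, and $\epsilon_h\circ\epsilon_h=0$. We continue to call these lines the *axes*.

### 2.2 Tools from Degree Theory

Let $\mathbb S\subset\mathbb R^d$ be the unit sphere and let $U\subset\mathbb S$ be open. Suppose that $\Psi:\overline U\to\mathbb R^d\setminus\{0\}$ avoids the line $\mathbb R\mathbf 1$ on $\partial U$. We write $\deg(\Psi,U)$ for the Brouwer degree of $\Psi/|\Psi|$ on $U$ over the point $-\mathbf 1/\sqrt d$.

A *model of degree $\mu\ge3$* is a homogeneous polynomial map $P$ of degree $\mu$ such that $P-v^{\circ\mu}$ and its first derivatives vanish on every hyperplane $v_i=v_j$.

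**Lemma 2.5.** *For each model $P$, there are $\eta>0$ and an open neighborhood $U\subset\mathbb S$ of the $2d$ points on the axes with the following properties.*

1. *These $2d$ points are the only points of $\overline U$ where $P\in\mathbb R\mathbf 1$.*
2. *If $\Psi$ has no zero on $\overline U$ and $\|\Psi-P\|_{C^\mu(\mathbb S)}<\eta$, then $\Psi$ avoids $\mathbb R\mathbf 1$ on $\partial U$ and $|\deg(\Psi,U)|\le2d\lfloor\mu/2\rfloor$.*

**Proof.** Fix $h$ and write $v=\sigma\mathbf 1+\tau\epsilon_h+w$, where $w_h=\bar w=0$. Decompose maps in the same way, with components $\Psi^\sigma,\Psi^\tau,\Psi^w$. Near either point of $\mathbb S$ on this axis, $(\sigma,w)$ are coordinates and $\tau\ne0$.

Since $\epsilon_h\circ w=w$, induction shows that the derivative of $v^{\circ\mu}$ at $\epsilon_h$ in the direction $w$ is $2w$. The plane $w=0$ lies in a hyperplane $v_i=v_j$. Thus $D_wP^w$ is invertible at the two points, and on that plane
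$$P=\sigma^\mu\mathbf 1+\mu\sigma^{\mu-1}\tau\,\epsilon_h.$$
Taking a small coordinate box around each of the $2d$ points proves the first statement.

For small boxes and small $\eta$, the set $\Psi^w=0$ in each box is a graph $w=w(\sigma)$ that is $C^\mu$-close to $w=0$. Along this graph, the $(\mu-1)$-st derivative of $\Psi^\tau$ does not vanish. So $\Psi^\tau$ has at most $\mu-1$ zeros there, none of them on the boundary.

The preimages of $-\mathbf 1/\sqrt d$ are among these zeros. Up to a sign common to the box, a preimage has local degree $1$, $-1$ or $0$, according as $\Psi^\tau$ crosses zero upward, downward, or not at all. Upward and downward crossings alternate, so each box contributes at most $\lfloor\mu/2\rfloor$ in absolute value. ∎

**Proposition 2.6.** *Let $P,U,\eta$ be as in Lemma 2.5, let $c\ne0$, and put $R_r(v)=c\,r^{-\mu}R(rv)$. Suppose that, for all small $r>0$, we have $\|R_r-P\|_{C^\mu(\mathbb S)}<\eta$, the map $R_r$ has no zero on $\mathbb S\setminus U$, and*
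$$|\deg(R_r,\mathbb S\setminus\overline U)|>2d\lfloor\mu/2\rfloor.$$
*Then $x_\star$ is robust.*

**Proof.** Fix a small $r$. The three hypotheses persist for the reduced map $\widetilde R$ of every sufficiently close game. If $\widetilde R$ had no zero with $|v|\le r$, its degree on the sphere would vanish:
$$\deg(\widetilde R_r,U)+\deg(\widetilde R_r,\mathbb S\setminus\overline U)=0.$$
This contradicts Lemma 2.5. A zero of $\widetilde R$ gives a totally mixed Nash equilibrium of the perturbed game, and $r$ can be taken arbitrarily small. ∎

## 3 Results on Double and Triple Equilibria

### 3.1 Double Equilibria

**Theorem 3.1.** *A feasible equilibrium of multiplicity two is never robust.*

**Proof.** Here $\alpha\ne0$. Put $Q_h(\mathbf u)=u_h\sum_{j\ne h}u_j$. Then $B(\mathbf u,\mathbf u)_h$ is a constant multiple of $\frac12\sum_jQ_j-Q_h$. This linear relation is invertible because $d\ne2$. After a linear change of the equations, $H$ becomes $Q+\rho$, where $\rho=O(|\mathbf u|^3)$ vanishes on the coordinate axes. Every monomial of $\rho$ involves two different variables, so
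$$\rho=O(|\mathbf u|\,\omega),\qquad \omega=\max_{i\ne j}|u_iu_j|.$$

It suffices to find a neighborhood of $0$ in which $Q+\rho=\varepsilon e_1$ has no solution for any $\varepsilon>0$. Suppose instead that a sequence of such solutions tends to $0$. Along it $\omega>0$. Pass to a subsequence on which $u_iu_j/\omega\to p_{ij}$ for $i\ne j$ and $\omega/|\mathbf u|^2$ converges. The $p_{ij}$ are not all zero, and
$$\sum_{j\ne1}p_{1j}\ge0,\qquad \sum_{j\ne h}p_{hj}=0\quad(h\ge2). \tag{5}$$

Suppose that $\omega/|\mathbf u|^2$ has a positive limit. Then $p_{ij}=w_iw_j$ for some $w$ outside the coordinate axes. Put $S=\sum_jw_j$. By (5), each of $w_2,\dots,w_d$ is $0$ or $S$, and therefore $S\ne0$. If $k$ of them equal $S$, then $w_1=(1-k)S$, and (5) gives $k(1-k)\ge0$. Thus $k\le1$, which puts $w$ on a coordinate axis, a contradiction.

If $\omega/|\mathbf u|^2\to0$, we may assume that $\mathbf u/|\mathbf u|\to\pm e_i$. Then $p_{jk}=0$ unless $i\in\{j,k\}$. The equations in (5) give $p_{hi}=0$ for $h\ne1,i$. If $i\ne1$, the equation with $h=i$ also gives $p_{i1}=0$. So all the limits vanish, again a contradiction. ∎

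### 3.2 Triple Equilibria with Six or More Players

In view of (4), we first determine the degree contributed by $v^{\circ3}$.

**Lemma 3.2.** *For $d\ge3$, the map $v^{\circ3}$ vanishes only on the axes. For $d\ge5$, the point $-\mathbf 1$ is a regular value, and the signed number of its preimages is*
$$D_d=\begin{cases}d^2-3d+3,&d\text{ even},\\ 1-d(d-3),&d\text{ odd}.\end{cases}$$

**Proof.** Put $\nu=\gamma\langle v,v\rangle=\sum_{i<j}(v_i-v_j)^2/(4(d-1))$. Then
$$v^{\circ2}=v^2-\nu\mathbf 1,\qquad v^{\circ3}=v^3-\nu v-\gamma\langle v,v^2\rangle\mathbf 1.$$
We determine all nonconstant $v$ with $v^{\circ3}=\kappa\mathbf 1$ for some $\kappa\in\mathbb R$.

*The solutions.* The entries of $v$ are roots of a cubic $p(t)=t^3-\nu t-c$. Two of its roots are real, so all three are. Call them $r_1\ge r_2\ge r_3$, and let $k_i$ entries equal $r_i$, where $k_1+k_2+k_3=d$. Put $g_1=r_1-r_2$ and $g_2=r_2-r_3$, so that $3\nu=g_1^2+g_1g_2+g_2^2$. With $\lambda=\frac43(d-1)$, the definition of $\nu$ becomes
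$$E:=\big(k_1(d-k_1)-\lambda\big)g_1^2+(2k_1k_3-\lambda)g_1g_2+\big(k_3(d-k_3)-\lambda\big)g_2^2=0.$$
Conversely, every solution of $E=0$ gives a vector with $v^{\circ3}\in\mathbb R\mathbf 1$.

Call $k$ *intermediate* if $2\le k\le d-2$. Suppose that neither $k_1$ nor $k_3$ is intermediate. Then all coefficients of $E$ are negative, unless $\{k_1,k_3\}=\{1,d-1\}$. In that case $E=-\frac13(d-1)(g_1-g_2)^2$, and $v$ lies on an axis. This settles $d=3$.

Replacing $v$ by $-v$ if necessary, assume that $k_1$ is intermediate. For a root $r$ of $p$, put $p_r(t)=p(t)/(t-r)$. Then
$$v^{\circ2}+rv+r^2\mathbf 1=p_r(v),\qquad (\kappa-r^3)\mathbf 1=(v-r\mathbf 1)\circ p_r(v). \tag{6}$$
If $d=4$, then $E$ is $-4g_2(g_1+g_2)$, $-g_2^2$ or $4g_1g_2$. So $p$ has a double root $r\ne0$. Then $p_r(v)=0$ and $\kappa=r^3\ne0$. This settles $d=4$.

Let $d\ge5$. The number $k(d-k)-\lambda$ is at least $\frac23(d-4)$ for intermediate $k$, and is negative otherwise. Hence $g_1,g_2>0$. If $k_3$ were intermediate, we would have
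$$E\ge\big(\tfrac43(d-4)+8-\lambda\big)g_1g_2=4g_1g_2>0.$$
Thus $k_3\in\{0,1\}$. The outer coefficients of $E$ have opposite signs, so there is exactly one positive root $g_1/g_2$, and it is simple.

*The sign of $\kappa$.* Take $r=r_3<0$ in (6). If $k_3=0$, then $\kappa=r^3<0$. If $k_3=1$, then $p_r(v)=(3r^2-\nu)e_h$ for some $h$. Put $m=\bar v$ and $\theta=(d-2)/d$. Taking means in (6) gives
$$m^2-\theta^2\nu+rm+r^2=\frac{3r^2-\nu}d,\qquad \kappa=r^3+\frac\gamma d(3r^2-\nu)(m-r).$$
Eliminating $\nu$, we find
$$\kappa=-\frac{d^3}{4(d-1)^2(d-4)}\,(m+\theta r)^2(m-2\theta r).$$
The last factor is positive because $m>r>2\theta r$. If $m=-\theta r$, then $\nu=r^2$ and the roots are $-r,0,r$. This forces $k_1=d-1$, which is excluded. Hence $\kappa<0$.

The first assertion follows. Moreover, the nonconstant preimages of $-\mathbf 1$ correspond to the ordered partitions of the players with $k_1$ intermediate and $k_3\in\{0,1\}$.

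*The Jacobian.* Regard $v,\nu,c$ as independent variables, and set
$$Y=v^3-\nu v-c\mathbf 1,\qquad \phi=\nu-\gamma\langle v,v\rangle,\qquad \kappa=c-\gamma\langle v,v^2\rangle.$$
Then $v^{\circ3}=Y+\phi v+\kappa\mathbf 1$. At a preimage, row operations show that $(Y,\phi,\kappa)$ and $v^{\circ3}$ have the same Jacobian determinant.

Now solve $Y=0$ for $v$. Then $\phi$ and $\kappa$ become weighted homogeneous functions of $(\nu,c)$. At the preimage, Euler's identity gives $2\nu\phi_\nu+3c\phi_c=0$ and $2\nu\kappa_\nu+3c\kappa_c=3\kappa$. The determinant is therefore
$$(\phi_\nu\kappa_c-\phi_c\kappa_\nu)\prod_hp'(v_h)=-\frac{3\kappa\phi_c}{2\nu}\prod_hp'(v_h).$$
As $c$ increases, $g_1$ increases and $g_2$ decreases, both at nonzero rates. Since $\phi=-E/(4(d-1))$, we get $\phi_c<0$. The determinant has sign $-(-1)^{k_2}$.

The constant preimage $-\mathbf 1$ has Jacobian $3I$. The signed count is
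$$1-\sum_{k=2}^{d-2}(-1)^k\binom dk-d\sum_{k=1}^{d-3}(-1)^k\binom{d-1}k=D_d.\qquad∎$$

**Theorem 3.3.** *Let $x_\star$ be a feasible equilibrium of multiplicity three of a system with at most three-way interactions. Then $x_\star$ is robust in $X_d$ for every $d\ge6$.*

**Proof.** We have $\alpha=0$ and $\beta+\ell(q)\ne0$ in (1). The function $F^0(u,0)$ is $y_{n+1}^{d-3}$ times a polynomial of degree at most two, and it is $O(u^3)$. It therefore vanishes identically, so $\beta=0$.

By (4), the maps $\ell(q)^{-1}r^{-3}R(rv)$ converge to $v^{\circ3}$ in $C^3(\mathbb S)$ as $r\to0$. By Lemma 3.2, for small $r$ they have no zero outside $U$ and have degree $D_d$ there. Since $|D_d|>2d$ for $d\ge6$, Proposition 2.6 applies. ∎

For six players, the contribution away from the axes is $21$, and a perturbation can cancel at most $12$ of it.

**Remark 3.4.** The same proof applies to a triple equilibrium of any system of order $d\ge6$, provided that $|\beta|$ is at most a sufficiently small multiple of $|\ell(q)|$. The multiple depends only on $d$.

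### 3.3 Triple Equilibria with Three Players

Some restriction on $d$ is needed in Theorem 3.3.

**Theorem 3.5.** *A feasible equilibrium of multiplicity three is never robust in $X_3$.*

**Proof.** Again $\alpha=\beta=0$. The cubic part of $H$ is $\ell(q)B(\mathbf u,T^{-1}B(\mathbf u,\mathbf u))$. Up to a common nonzero factor, the leading forms of $H_1$ and of $(H_2-H_3)/(u_3-u_2)$ are
$$u_2u_3(u_2+u_3)-u_1(u_2-u_3)^2,\qquad 2u_1^2+u_1(u_2+u_3)-u_2u_3. \tag{7}$$
Suppose that solutions of $H=\varepsilon(0,1,1)$, with $\varepsilon\ne0$, tend to $0$. If $u_2=u_3$, then $H_1=0$ and (2) give $H=0$. Hence $u_2\ne u_3$, and each limit of $\mathbf u/|\mathbf u|$ is a common zero of the forms (7).

A common zero with $u_1=1$ has $u_2+u_3=-4/3$ and $u_2u_3=2/3$, so it is not real. Thus $u_1=u_2u_3=0$ in the limit. By symmetry, we may write $\mathbf u=(\sigma+w,\sigma+\tau,\sigma-w)$ with $\sigma,w=o(\tau)$. Equivariance, (2) and (7) give
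$$H_2=f(\sigma)+O(w^2\tau),\qquad H_1+H_3-H_2=f(\sigma)+\tau f'(\sigma)+O(w^2\tau),$$
and $H_1-H_3=(c+o(1))w\tau^2$ with $c\ne0$.

Since $H_1+H_3-H_2=0$ and $f$ has order three, we get $\sigma=O(w)$. Then $H_1-H_3=-H_2$ gives $w\tau^2=O(w^2\tau)$. Eventually $w=\sigma=0$, so $H=0$, a contradiction. ∎

**Example 3.6.** Consider the two-species system
$$\dot x_1=-x_1(x_1-1)(x_2-1),\qquad \dot x_2=x_2\big((x_1-1)^2-(x_2-1)\big).$$
The equilibrium $(1,1)$ has multiplicity three. Along solutions, $\sum_i(x_i-\log x_i)$ has derivative $-(x_2-1)^2$. By LaSalle's principle, $(1,1)$ is globally asymptotically stable in the positive quadrant.

In $X_d$, all players mix their three strategies uniformly. Any one player can move in the direction $(2,-1,-1)$ without leaving the set of Nash equilibria. The uniform profile is nevertheless payoff-robust for every $d\ge6$. It is not payoff-robust for $d=3$.

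## 4 Robust Singular Equilibria for Three or More Players

The bound in Lemma 2.5 is linear in $\mu$. We now show that the degree away from the axes can grow like $\mu^{d-1}$.

### 4.1 Maps Generated by Three-way Interactions

**Lemma 4.1.** *For $\mu\ge3$, the map $v^{\circ\mu}$ vanishes only on the axes.*

**Proof.** The bilinear form $\overline{a\circ b}=\bar a\bar b-(\gamma-1)\langle a,b\rangle$ has signature $(1,d-1)$. By (3), its value on $v^{\circ i},v^{\circ j}$ is $\overline{v^{\circ(i+j)}}$. Suppose that $v^{\circ j}\ne0$ and $v^{\circ(j+1)}=0$ for some $j\ge3$. Then $v^{\circ(j-1)}$ and $v^{\circ j}$ span a totally isotropic plane, which the signature forbids. So $v^{\circ\mu}=0$ implies $v^{\circ3}=0$, and Lemma 3.2 applies. ∎

A *word* is a $\circ$-product of copies of $v$, with any bracketing. Let $\mathcal W$ be the real span of $\mathbf 1$ and all words. It is a graded space of equivariant polynomial maps.

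The next proof uses alternating expressions to absorb traces. This device is due to Razmyslov in the theory of polynomial identities; see [8].

**Lemma 4.2.** *There is a nonzero homogeneous symmetric polynomial $\delta$, divisible by $\bar v\prod_{i<j}(v_i-v_j)^2$, such that $\delta\psi\in\mathcal W$ for every equivariant polynomial map $\psi:\mathbb R^d\to\mathbb R^d$.*

**Proof.** Let $\Lambda$ be the algebra generated by the means $\bar a$ with $a\in\mathcal W$. For $a,b\in\mathcal W$, it contains $\langle a,b\rangle=(\bar a\bar b-\overline{a\circ b})/(\gamma-1)$. Hence the module $\Lambda\mathcal W$ is closed under coordinatewise products and contains every $v^j$. Taking means shows that $\Lambda$ is the algebra of all symmetric polynomials.

Write $L_ab=a\circ b$, and let $\mathcal M$ be the associative algebra generated by the $L_a$ with $a\in\mathcal W$. Fix a point $v_0$ with distinct entries. Each $v_0^{\circ j}$ is a monic polynomial of degree $j$ in $v_0$. So the values of $\mathcal W$ at $v_0$ fill $\mathbb R^d$.

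The values of $\mathcal M$ at $v_0$ include all matrices. Indeed, by (3) they include $c\mapsto\langle b,c\rangle a$ for all orthogonal $a,b\in\mathbf 1^\perp$. Since $d-1\ge2$, these maps generate $\operatorname{End}(\mathbf 1^\perp)$. We thus obtain the projections onto $\mathbf 1^\perp$ and $\mathbb R\mathbf 1$. Composing the $L_a$ with these projections gives the remaining blocks, because $\gamma\ne1$.

For $A_0,\dots,A_d\in\mathcal M$ and $a_1,\dots,a_d\in\mathcal W$, put
$$g(a_1,\dots,a_d)=A_0\sum_{\pi\in\mathfrak S_d}\operatorname{sgn}(\pi)\,(A_1a_{\pi(1)})\circ\big((A_2a_{\pi(2)})\circ(\cdots\circ A_da_{\pi(d)})\big).$$
Let $\mathcal J\subset\mathcal W$ be the span of all these maps. At each point, $g$ is alternating and multilinear in $d$ vectors of $\mathbb R^d$. Hence, for $b\in\mathcal W$,
$$\sum_i g(a_1,\dots,L_ba_i,\dots,a_d)=\operatorname{tr}(L_b)\,g=d\,\bar b\,g.$$
It follows that $\Lambda\mathcal J\subset\mathcal J$.

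At $v_0$, we may choose $a_i=e_i$ and $A_ic=c_i\mathbf 1$ for $i\ge1$. This gives $g=A_0\mathbf 1$, which is arbitrary. So there are homogeneous $g_1,\dots,g_d\in\mathcal J$ whose determinant $\Delta$ is not identically zero. By equivariance, $\Delta$ is antisymmetric. Cramer's rule gives
$$\Delta^2\psi=\sum_i\Delta\det(g_1,\dots,g_{i-1},\psi,g_{i+1},\dots,g_d)\,g_i.$$
The coefficients on the right are symmetric, so $\Delta^2\psi\in\mathcal J$. Take $\delta=\bar v\Delta^2$. ∎

### 4.2 The Construction

**Theorem 4.3.** *For every $d\ge3$ there is $\mu_0(d)$ such that, for each $\mu\ge\mu_0(d)$, some Lotka–Volterra system of order $d$ has a feasible equilibrium of multiplicity $\mu$ that is robust in $X_d$. It can be chosen with the following properties.*

1. *If $\mu$ is odd, it is asymptotically stable.*
2. *If $\mu$ is even, there are symmetric games arbitrarily close to $X_d$ with no totally mixed symmetric Nash equilibrium.*

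**Proof.** *Step 1: a model with many zeros.* Let $\mathbb A=\{\bar v=1\}$. Near a point of $\mathbb A$ where $\delta\ne0$, the power sums $p_2,\dots,p_d$ are coordinates on $\mathbb A$. In such a neighborhood, avoiding $\delta=0$, choose a grid $Z$ of $M^{d-1}$ points. It is given by $p_j\in I_j$ for sets $I_j$ of size $M$. The $\mathfrak S_d$-orbits of its points are free and distinct.

Values and first derivatives along $\mathbb A$ can be prescribed on $Z$ by an equivariant polynomial map $\psi$ of degree $O_d(M)$. To treat one point $\zeta\in Z$, use Hermite interpolation on its orbit and average over $\mathfrak S_d$. To separate it from the other orbits, use the symmetric factor
$$\prod_j\ \prod_{t\in I_j\setminus\{p_j(\zeta)\}}(p_j-t)^2,$$
which is nonzero at $\zeta$. Choose $\psi$ so that $P=v^{\circ\mu}+\delta\psi$ vanishes on $Z$ and has injective derivative along $\mathbb A$ there.

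The function $\Xi=\sum_j\prod_{t\in I_j}(p_j-t)^2$ vanishes on $\mathbb A$ exactly at $\mathfrak S_dZ$, together with its derivative. Add $\Xi\sum_{j=0}^{d-1}t_jv^j$ to $\psi$. A further zero of $P$ in $\mathbb A\cap\{\delta\ne0\}$ determines $(t_j)\in\mathbb R^d$ as a smooth function of that zero. Since $\dim\mathbb A=d-1$, almost every choice of $(t_j)$ gives no such zero.

We have $\deg\psi\le C_dM$ for a constant $C_d$. Take $M=\lfloor(\mu-\deg\delta)/C_d\rfloor$, and homogenize $\psi$ to degree $\mu-\deg\delta$ using powers of $\bar v$. Then $P$ is a model, and $P\in\mathcal W$ by Lemma 4.2. By Lemma 4.1, its only zeros with $\delta=0$ are on the axes.

Let $U$ be given by Lemma 2.5. Outside $U$, the map $P|_{\mathbb S}$ has exactly $2\,d!\,M^{d-1}$ zeros, each with injective derivative.

*Step 2: a large degree.* Choose a large integer $e>\mu$ with $e\equiv d+\mu(d-1)\pmod2$. By interpolation, there is an equivariant $\Theta=\delta\psi_1\in\mathcal W$, homogeneous of degree $e$, such that
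$$\det\big(\Theta(\zeta),DP(\zeta)\xi_1,\dots,DP(\zeta)\xi_{d-1}\big)>0$$
for each $\zeta\in Z$ and each positively oriented basis $(\zeta,\xi_1,\dots,\xi_{d-1})$. Equivariance extends this inequality to $\mathfrak S_dZ$. The parity of $e$ extends it to $-\mathfrak S_dZ$.

For small $|t|$, consider the homotopy $P+t\Theta$ on $\mathbb S\setminus U$. It avoids $\mathbb R\mathbf 1$ on $\partial U$. Its only zeros are those of $P$ at $t=0$, and they are nondegenerate with a common sign. Thus $\deg(P+t\Theta,\mathbb S\setminus\overline U)$ is constant on each side of $t=0$ and jumps there by $\pm2\,d!\,M^{d-1}$.

Consequently, for one of the two maps $R=P\pm\Theta$ and all small $r>0$,
$$\big|\deg\big(r^{-\mu}R(r\,\cdot),\mathbb S\setminus\overline U\big)\big|\ge d!\,M^{d-1}.$$
Since $d\ge3$, the right side exceeds $d\mu$ when $\mu$ is large. So $R$ satisfies the hypotheses of Proposition 2.6.

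*Step 3: realization.* Write $R=\sum_wc_ww$, where each word $w=w_1\circ w_2$ has length at least two. Introduce a coordinate $z_w$ for every word occurring as a factor at any depth, with $z_v=u$. Define
$$F^0=-\sum_wc_wz_{w_1}z_{w_2},\qquad F^1_w=z_{w_1}z_{w_2}-z_w\quad(w\ne v).$$
Let $n$ be the number of coordinates. Regard $z$ as orthonormal coordinates on the $n$-simplex, centered at its barycenter. Let a player using $\hat z$ against co-players using $z$ earn $\hat z\cdot F(z)$.

Since $\deg F\le d-1$, this defines a symmetric $d$-player game. Subtracting the payoff of the last strategy changes no payoff differences, and gives the game $X_d$ of a system of order $d$. By Lemma 2.4, its reduced map is $-R$. The barycenter therefore corresponds to a robust feasible equilibrium.

Since $\delta$ vanishes on $\mathbb R\mathbf 1$, we have $f(u)=-u^\mu$, so the multiplicity is $\mu$. If $\mu$ is even, replacing $F^0$ by $F^0-\varepsilon$ with $\varepsilon>0$ leaves $F$ without zeros. This proves the second property.

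Finally, the replicator equation has the form $\dot z=\big(\frac1{n+1}I+O(|z|)\big)F(z)$. Its linearization has one zero eigenvalue, and the others are negative. On the curve $\dot s=0$ we have $F^1=O(|z|\,|F^0|)$, and hence
$$\dot u=-\frac{u^\mu}{n+1}\,(1+o(1)).$$
For a simple zero eigenvalue with all others in the left half-plane, the equilibrium is asymptotically stable whenever this scalar equation is [2, Chapter I, §4]. That is the case for odd $\mu$. The correspondence between replicator and Lotka–Volterra dynamics preserves local stability [1, Theorem 4.3], which proves the first property. ∎

Combining Theorem 4.3 with Proposition 2.1 and [1, Theorem 4.14] answers Problem 2.2.

**Corollary 4.4.** *Payoff robustness in $X_d$ is equivalent to nonsingularity of the Jacobian, for all feasible equilibria of all Lotka–Volterra systems of order $d$, if and only if $d=2$.*

We have not decided whether Theorem 3.3 holds for $d=4$ or $d=5$. Our criterion also does not cover Jacobians of corank at least two, where the Nash equilibria meet a small sphere in a set of positive dimension.
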